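\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Subquadratic counting of rooted subgraphs\\ with at most nine edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every graph $F$ with at most nine edges, the (not necessarily induced) copies of $F$ rooted at each edge of an arbitrary $m$-edge graph can be counted in total time $O(m^{2-\varepsilon})$, where $\varepsilon>0$ is an absolute constant. For 9-cycles the best known exponent was $2$. We lower it to $9/5$ using the recent bound $\omega\le 9/4$ on the matrix multiplication exponent, and to $13/7$ without that bound. We also show that fixed polynomial formulas in the non-backtracking matrix can count $k$-cycles if and only if $k\le14$. All these cycles can therefore be counted in time $m^{\omega+o(1)}$.
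\end{abstract}

\section{Introduction}

The local structure of a network is often described by how many copies of a small pattern pass through each vertex or edge. Since most networks are sparse, the cost of these counts is best measured in the number $m$ of edges. Maugis, Olhede and Wolfe~\cite[Theorem~2]{MOW} used the non-backtracking matrix to bound by $O(m^\omega)$ the time needed for the edge-rooted counts of patterns of order at most 6, and for the total counts of cycles of length at most 9. Komarath, Kumar, Mishra and Sethia~\cite{KKMS} later reached $\widetilde O(m^2)$ for cycles and paths with at most nine edges. To our knowledge, this remains the best bound in $m$ for 8-cycles, 9-cycles and nine-edge paths.

We first show that quadratic time can be beaten for all patterns of this size, with no assumption on the host graph:

\begin{Theorem}\label{thm1}
There is an $\varepsilon>0$ such that, for every pattern with at most nine edges, all edge-rooted counts in a graph with $m$ edges can be computed deterministically in time $O(m^{2-\varepsilon})$.
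\end{Theorem}

Our $\varepsilon$ comes from a compactness argument and we do not evaluate it. For the patterns considered in~\cite{MOW} we give explicit exponents:

\begin{Theorem}\label{thm2}
All edge-rooted counts of $F$ can be computed in time $m^{\tau+o(1)}$, where:
\begin{enumerate}\itemsep0em
\item $\tau=2-1/\lceil k/2\rceil$ if $F$ is a $k$-cycle with $k\le8$;
\item $\tau=9/5$ if $F$ is the 9-cycle, using the bound $\omega\le9/4$ of~\cite{OAI}, and $\tau=13/7$ without using it;
\item $\tau=(4\omega-2)/(\omega+1)$ if $F$ has order at most 6 and is not the 6-clique.
\end{enumerate}
\end{Theorem}

The exponents $7/4$ and $9/5$ are those with which the combinatorial algorithm of Alon, Yuster and Zwick~\cite{AYZ} detects a single directed 8-cycle or 9-cycle. The third exponent is smaller than $\omega$ unless $\omega=2$, and it is at most $28/13<2.154$ when $\omega\le9/4$. We do not improve the bound for the 6-clique.

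Finally, we determine which cycles are within reach of the method of~\cite{MOW}:

\begin{Theorem}\label{thm3}
Formulas in the non-backtracking matrix (Definition~\ref{formula}) can count $k$-cycles if and only if $k\le14$. For $k\le14$, all edge-rooted $k$-cycle counts can be computed in time $m^{\omega+o(1)}$.
\end{Theorem}

For comparison, \cite{KKMS} gives time $\widetilde O(m^3)$, in constant space, for $k\le11$. The corresponding threshold for the adjacency matrix is 7~\cite{AYZ,Furer,AFKV}.

Our proofs build on the passage from subgraphs to homomorphisms~\cite{Lovasz,CDM} and on splitting vertices by degree~\cite{AYZ}. Degree splitting was combined with matrix products for 4-cliques in~\cite{KKM}, and in a general framework in~\cite{AHS}. The closest work is that of Bringmann and Gorbachev~\cite{BG}, from whom we take the decomposition along clique separators. They give subquadratic algorithms for listing and related problems when the pattern avoids three induced minors: $K_4$, three parallel paths of length 3, and the ``goggles''. Each of the three has at most nine edges, so Theorem~\ref{thm1} has to overcome all of them. For cycles of length at most 7 nothing is needed beyond known algorithms for closed walks~\cite{AYZ,GLSY}. Paul-Pena and Seshadhri~\cite{PS} count patterns with nine \emph{vertices} in subquadratic time, but only in hosts of bounded degeneracy.

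\section{Rooted graph counting}

We define rooted counts, and then the weighted sums through which we compute them. Graphs are simple unless called multigraphs. The pattern $F$ is fixed, and neither $F$ nor the host $G$ has isolated vertices. An \emph{arc} is an edge with an orientation. Time $m^{\tau+o(1)}$ means $O(m^{\tau+\gamma})$ for each fixed $\gamma>0$, on a word RAM.

\begin{Definition}[Rooted count]
Fix an arc $rs$ of $F$, and let $a_F$ be the number of automorphisms of $F$ fixing $r$ and $s$. For an arc $xy$ of $G$, let $\kappa(F,G)_{xy}$ be the number of injective homomorphisms $F\to G$ sending $rs$ to $xy$, divided by $a_F$.
\end{Definition}

This vector is the connection matrix of $[F,rs,\emptyset]$ in~\cite{MOW}. Vertex-rooted and total counts follow from it by summing and rescaling.

If $\pi$ partitions $V(F)$ into independent sets, the \emph{quotient} $F/\pi$ is obtained by identifying the vertices of each part and merging parallel edges. M\"obius inversion gives~\cite{Lovasz,CDM}
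\begin{equation}\label{mobius}
a_F\,\kappa(F,G)_{xy}=\sum_\pi c_\pi\hom_{xy}(F/\pi,G),\qquad
c_\pi=\prod_{P\in\pi}(-1)^{|P|-1}(|P|-1)!,
\end{equation}
where $\hom_{xy}$ counts the homomorphisms sending the root to $xy$. A quotient has no more edges than $F$. The quotients of the cycle $C_k$ are the connected graphs whose edges are covered by a closed walk of length $k$.

\begin{Definition}[Instance and cost]
An instance on a graph $H$ consists of a set $X_u$ for each vertex and a relation $R_{uv}\subset X_u\times X_v$ for each edge, all of size $O(m)$. Each element and each related pair carries an indeterminate weight, and unrelated pairs have weight $0$. Put
\[
Z_H=\sum_{\phi\in\prod_uX_u}\ \prod_{u\in V(H)}w_u(\phi_u)\prod_{uv\in E(H)}W_{uv}(\phi_u,\phi_v).
\]
A class of instances has cost $\tau\ge1$ if a division-free arithmetic circuit for $Z_H$ can be built in time $m^{\tau+o(1)}$ for each of them. We say that $H$ has cost $\tau$ if this holds for all instances on $H$.
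\end{Definition}

The constants in our circuits come from a finite set of rationals, namely those of a fixed matrix multiplication scheme. We also say that a single step has cost $\tau$ if it takes time $m^{\tau+o(1)}$.

\begin{Definition}[Profile]
Let $d:V(H)\to[0,1]$ and $h=1-d$. An instance has profile $d$ if, for each $u$, we have $|X_u|=O(m^{h(u)})$ and every element of $X_u$ lies in $O(m^{d(u)})$ related pairs. We write $\tau_H(d)$ for the least cost of these instances.
\end{Definition}

Theorem~\ref{thm3} concerns matrices indexed by the $2m$ arcs of $G$. Let $J_{ef}=1$ if $f$ is the reverse of $e$. Let $B_{ef}=1$ if $f$ starts where $e$ ends and is not its reverse. The other entries are $0$, so $B$ is the non-backtracking matrix. Let $U$ be the all-ones matrix.

\begin{Definition}[Formula]\label{formula}
A formula is a finite expression, independent of $G$, built from $B$, $J$ and $U$ by rational linear combinations, matrix products, entry-wise products and transposes.
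\end{Definition}

Row and column reversals, diagonals, sums of entries and entry-wise binomial coefficients can all be written in this way. The definition thus includes the cycle formulas of~\cite{MOW}.

\section{Main Results}

We now outline the proofs, which are completed in the Appendix. The first step reduces rooted counting to one indecomposable graph and one profile at a time.

\begin{Proposition}\label{reduce}\leavevmode
\begin{enumerate}\itemsep0em
\item If every quotient of $F$ has cost $\tau$, then $\kappa(F,G)$ can be computed in time $m^{\tau+o(1)}$.
\item If $H_1$ and $H_2$ have cost $\tau$, and $H_1\cap H_2$ is empty, a vertex or an edge, then $H_1\cup H_2$ has cost $\tau$.
\item The function $\tau_H$ attains its maximum, and $H$ has cost $\max_d\tau_H(d)$.
\end{enumerate}
\end{Proposition}

By the second item, forests have cost 1. Call $H$ an \emph{atom} if it is not a union of two smaller graphs as in that item. A \emph{branch vertex} is a vertex of degree at least 3. A \emph{thread} is a path between branch vertices whose inner vertices have degree 2. We write $\theta(\ell_1,\dots,\ell_r)$ for two vertices joined by threads of lengths $\ell_1,\dots,\ell_r$. We write $K_t^-$ for $K_t$ minus an edge, and $W_4$ for the wheel with four spokes.

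\begin{Proposition}\label{atoms}
An atom with at most nine edges is a vertex, an edge, a cycle, or one of the following:
\begin{enumerate}\itemsep0em
\item[(a)] a theta graph with three or four threads, each of length at least 2;
\item[(b)] the goggles: a triangle in which two edges are each replaced by two threads of length 2;
\item[(c)] $K_4$ with one edge replaced by two threads of length 2;
\item[(d)] $K_4$, $W_4$, or a subdivision of one of them;
\item[(e)] $K_5^-$, $K_{3,3}$, or the triangular prism.
\end{enumerate}
\end{Proposition}

We evaluate $Z_H$ by \emph{summing out} sets of vertices. This produces a table indexed by the values of their neighbours. Tables are stored in search trees, and entries that will later be multiplied by zero may be omitted. If a set $S$ separates $H$ into several sides, it suffices to compute a table on $S$ for each side. For a fixed profile we have three moves.

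\paragraph{Listing.} The values of an edge can be listed at cost 1. A further vertex $v$ adds $h(v)$ to the cost, or $d(u)$ if we reach it from a listed neighbour $u$. Thus a path costs 1 plus the sum of $d$ over its inner vertices, and the star at a vertex $u$ of degree $r$ costs $1+(r-1)d(u)$. We write ``list $uvw+z$'' for listing the path $uvw$ together with all values of $z$, which costs $1+d(v)+h(z)$.

\paragraph{Fixing.} Trying each value of $u$ costs $h(u)$ plus the cost of $H-u$.

\paragraph{Multiplying.} If $\omega\le3-\beta$, then cutting into square blocks multiplies an $m^x\times m^y$ matrix by an $m^y\times m^z$ matrix at cost
\[
\mu(x,y,z)=x+y+z-\beta\min\{x,y,z\}.
\]
This is also the cost of a \emph{triangle}: a sum over three groups of vertices, with $O(m^x)$, $O(m^y)$ and $O(m^z)$ values, in which each factor involves at most two groups. Unless we say otherwise, $\beta=5/8$, which is allowed because $\omega<2.373$~\cite{LeGall}. For $\beta<1$ the function $\mu$ is strictly increasing in each argument.

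\medskip
As an example, consider $K_4$, following~\cite{KKM}. Suppose that some vertex $c$ has $d(c)\le1/2$. For each value of $c$, the other vertices form a triangle with $O(m^{d(c)})$ values each. The total cost is
\begin{equation}\label{hub}
h(c)+\mu\big(d(c),d(c),d(c)\big)=1+(2-\beta)d(c),
\end{equation}
which is at most $27/16$. Otherwise $h<1/2$ everywhere. One edge and the two remaining vertices then form a triangle of cost $\mu(1,\frac12,\frac12)=27/16$.

For Theorem~\ref{thm1} we show in the same manner that, for each atom and each profile, some sequence of moves costs less than 2. For the cycles in Theorem~\ref{thm2} only a few atoms occur, and we bound their costs explicitly. The hardest is $\theta(2,2,2,3)$. For Theorem~\ref{thm3} we show that a quotient of $C_k$ with $k\le14$ has a matching whose contraction has treewidth at most 2. At $k=15$ an obstruction appears: $K_{3,4}$ with one edge added inside its larger side.

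\section{Conclusion}

Matrix formulas treat all vertices of the host alike, and so pay for products of dimension $m$. Once vertices are sorted by degree, enumeration is expensive only where the matrices are small. For patterns with at most nine edges, one of the two methods is always subquadratic.

Ten edges would require a further idea. That case includes $K_5$, so it would count 5-cliques in $n$-vertex graphs in time $O(n^{4-2\varepsilon})$. The classical reduction to a matrix product~\cite{EG} does not achieve this even if $\omega=2$. We also leave open the best value of $\varepsilon$ in Theorem~\ref{thm1}. Lastly, the negative half of Theorem~\ref{thm3} concerns formulas only, and other algorithms may count 15-cycles in time $m^{\omega+o(1)}$.

\section{Appendix}

We use the following known results.
\begin{itemize}\itemsep0em
\item[--] From a division-free circuit of size $s$ one can build, in time $O(s)$, a circuit for all its first partial derivatives~\cite{BS}.
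\item[--] The exponent $\omega$ is the same over $\mathbb Q$ and over $\mathbb C$~\cite{Sch}.
\item[--] The functions $\hom(H,\cdot)$, for pairwise non-isomorphic graphs $H$, are linearly independent~\cite{Lovasz}.
\item[--] A connected graph in which every maximal matching is perfect is $K_{2t}$ or $K_{t,t}$ for some $t$~\cite{Sumner}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}

We begin with the two propositions and one lemma.

\begin{proof}[Proof of Proposition~\ref{reduce}]
1. For a quotient $H$, let each $X_u$ be $V(G)$ and each $R_{uv}$ the set of arcs. The derivative of $Z_H$ with respect to the weight of $xy$ on the root edge, with all weights set to 1, is $\hom_{xy}(H,G)$. All these derivatives are obtained together by~\cite{BS}. They are at most $m^{O(1)}$, so we may compute modulo an $O(\log m)$-bit power of a fixed prime that divides no denominator of a constant. Now apply~\eqref{mobius}.

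2. If the intersection is empty, multiply the two sums. Otherwise, differentiate $Z_{H_2}$ with respect to the weights of the shared edge (or of the shared vertex, if there is no shared edge), and set all shared weights to 1. This sums out $V(H_2)\setminus V(H_1)$. Multiply the result into the corresponding weights of $H_1$.

3. Suppose that $|X_u|=O(m^{h(u)+\gamma})$ and that each element of $X_u$ lies in $O(m^{d(u)+\gamma})$ pairs, for all $u$. Cut each $X_u$ evenly into $\lceil m^\gamma\rceil$ parts. For each edge $uv$ and each of its ends $u$, number the pairs of $R_{uv}$ at each element of $X_u$, and reduce the numbers modulo $\lceil m^\gamma\rceil$. Choosing a part for each vertex and two residues for each edge gives an instance of profile $d$. The sum $Z_H$ splits over these $O(m^{c\gamma})$ instances, where $c=|V(H)|+2|E(H)|$.

It follows that $\tau_H(d')\le\tau_H(d)+c\|d-d'\|_\infty$. So $\tau_H$ is continuous and attains its maximum.

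Now take any instance and a fixed integer $N$. Put an element lying in $p$ pairs in class $i$, where $i\le N$ is the largest integer with $m^{i/N}\le p+1$. Class $i$ has $O(m^{1-i/N})$ elements, each lying in $O(m^{(i+1)/N})$ pairs. There are $O(1)$ ways to choose a class for every vertex, and the splitting above applies to each with $\gamma=1/N$. Hence $H$ has cost $\max\tau_H+c/N$ for every $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{atoms}]
An atom other than a vertex, an edge or a cycle is 2-connected and has $t\ge2$ branch vertices. Its \emph{skeleton} is the simple graph joining two branch vertices whenever a thread does. Call a pair \emph{multiple} if several threads join it. None of these threads is a single edge, since that edge would separate the atom. So a multiple pair accounts for at least four edges.

If $t=2$ we get (a). If $t\ge3$, the skeleton is 2-connected, and each of its vertices of degree 2 belongs to a multiple pair. For $t=3$ this forces two multiple pairs, and we get (b).

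For $t\ge4$ the skeleton has at least four edges, so two multiple pairs would require ten edges. Suppose there is one. Then the skeleton has at most six edges, and all its vertices outside that pair have degree at least 3. Thus $3t-2\le12$, so $t=4$ and the skeleton is $K_4$. This is (c). If there is no multiple pair, the skeleton has minimum degree at least 3 and at most nine edges. It is $K_4$ if $t=4$, it is $W_4$ or $K_5^-$ if $t=5$, and it is one of the two cubic graphs if $t=6$. This gives (d) and (e).
\end{proof}

The next bounds are known~\cite{AYZ,GLSY,BG}. We include the short proof.

\begin{Lemma}\label{base}
The cycle $C_k$ has cost $2-1/\lceil k/2\rceil$, and $K_{2,r}$ has cost $2-1/r$.
\end{Lemma}
\begin{proof}
If a vertex of $C_k$ has $d\ge1/\lceil k/2\rceil$, fix it, which leaves a tree. Otherwise list two complementary paths of lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. If a vertex on the side of size two of $K_{2,r}$ has $d\ge1/r$, fix it. Otherwise list the stars at both of these vertices.
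\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
There are finitely many patterns with at most nine edges. It therefore suffices to show that every graph $H$ with at most nine edges has cost less than 2. We use induction on $|V(H)|$. By Proposition~\ref{reduce} and Lemma~\ref{base}, we may take $H$ to be one of the atoms (a)--(e) and fix a profile $d$. Below, ``we may assume'' means that the contrary case costs less than 2.

If $h(u)=0$, we fix $u$ and apply induction. If $u$ has degree 2 and $d(u)=0$, then summing out $u$ gives a relation of size $O(m)$ between its neighbours, and induction applies again. So we may assume that
\[
d(u)<1\ \text{ for all }u,\qquad d(u)>0\ \text{ for all }u\text{ of degree }2.
\]
This has two consequences.

\smallskip\noindent\emph{Threads can be read like edges.} Let $v_0\cdots v_\ell$, with $\ell\ge2$, be a path whose inner vertices have degree 2. If $d(v_0)>0$, we tabulate the sum over the inner vertices by fixing $v_0$, at cost $1+h(v_0)<2$. If $d(v_0)=0$, we tabulate $v_1\cdots v_\ell$ instead, and note that each value of $v_0$ is related to $O(1)$ values of $v_1$. In both cases, the sum for given values of $v_0$ and $v_\ell$ then takes $O(1)$ look-ups. We use this without further mention.

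\smallskip\noindent\emph{Local products.} Let $z$ have degree 3, let $x$ be a neighbour of $z$, and let the other two threads at $z$ lead to $p$ and $q$. For each value of $x$ there are $O(m^{d(x)})$ values of $z$. One matrix product for each value of $x$ therefore sums out $z$ and gives the table on $\{x,p,q\}$, at total cost
\begin{equation}\label{local}
h(x)+\mu\big(h(p),d(x),h(q)\big).
\end{equation}
This is less than 2 if $d(x)>0$ and $h(p)+h(q)\le1$.

\paragraph{Case 1: theta graphs.} Let $a,b$ be the branch vertices. Fixing either leaves a tree, so we may assume $d(a)=d(b)=0$.

Suppose that all threads, except possibly the first two, have length 2. Let $p$ be the neighbour of $a$ on the first thread and $q$ the neighbour of $b$ on the second. Together with the middle vertices of the other threads, they separate $a$ from $b$. The table on the side of $a$ comes from listing the star at $a$ with all values of $q$, at cost $1+h(q)<2$. The other side costs $1+h(p)<2$.

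The only other graph is $\theta(3,3,3)$, with threads $ax_iy_ib$. Put
\[
s_i=\min\{d(x_i),h(y_i)\},\qquad t_i=\min\{d(y_i),h(x_i)\}.
\]
Then $s_i,t_i<1$ and $s_i+t_i\le1$. For $\{i,j,k\}=\{1,2,3\}$, the two sides of the separator $\{y_i,y_j,x_k\}$ can be listed at costs $1+s_i+s_j$ and $1+t_k$. So we may assume $s_i+s_j\ge1$ for all $i\ne j$, and by symmetry $t_i+t_j\ge1$. These inequalities force every $s_i$ and $t_i$ to equal $1/2$, whence $d(x_i)=d(y_i)=1/2$. We now sum out $a$ and $b$ by listing their stars. We then sum out $x_1,x_2,x_3$ in turn, by three products of cost $\mu(1,\frac12,\frac12)<2$.

\paragraph{Case 2: the goggles.} Let $ab$ be an edge, and let $c$ be joined to $a$ through $p_1,p_2$ and to $b$ through $q_1,q_2$. Fixing $c$ leaves a tree, so we may assume $d(c)=0$. Consider the separator $\{p_1,p_2,b\}$. One side is listed as the star at $a$, at cost $1+2d(a)$. The other is listed as the star at $c$ followed by $b$, at cost $1+d(q_1)<2$. So we may assume $d(a)\ge1/2$, and by symmetry $d(b)\ge1/2$. Then the triangle $c,a,b$ costs $\mu(1,\frac12,\frac12)<2$.

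\paragraph{Case 3: a branch vertex $c$ is adjacent to all the others.} This covers (c), $K_5^-$, the subdivisions of $W_4$ with no subdivided spoke, and the subdivisions of $K_4$ with three unsubdivided edges at one vertex. It includes $K_4$ and $W_4$ themselves. The graph $H-c$ is $K_{2,3}$, $K_4^-$ or a cycle of length at most 6, so it has cost $5/3$. By fixing $c$, we may assume $d(c)\le2/3$.

For each value of $c$, the other branch vertices have $O(m^{d(c)})$ values each. Their skeleton is $C_3$, $C_4$ or $K_4^-$, so at most two square products evaluate the sum. By~\eqref{hub} the cost is at most $1+\frac{11}8\cdot\frac23<2$.

\paragraph{Case 4: $W_4$ with a subdivided spoke.} Let this spoke join the centre $c$ to $v$, and let $p,q$ be the neighbours of $v$ on the rim. As in Case~3, we may assume $d(c)\le2/3$. It suffices to sum out $v$, since a triangle then remains for each value of $c$, and~\eqref{hub} applies. The table on $\{c,p,q\}$ is needed only where $p$ and $q$ are related to $c$.

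If $d(c)>d(v)$, list $pvq+c$ at cost $1+d(v)+h(c)<2$. If $d(c)=0$, list $qcpv$ at cost $1+d(p)<2$. If $0<d(c)\le d(v)$, one product for each value of $c$ costs
\[
h(c)+\mu\big(d(c),h(v),d(c)\big)<1+d(c)+h(v)\le2 .
\]

In the remaining subdivisions of $K_4$, at least three edges are unsubdivided, and no three of these meet. They form a path of length 3, a 4-cycle or a triangle.

\paragraph{Case 5: the unsubdivided edges contain a path $abce$.} The thread from $a$ to $e$ has length 1 or 2. Each of $H-b$ and $H-c$ is a cycle of length at most 5 with a pendant path, so we may assume $h(b),h(c)\ge1/3$. Listing $abce$ costs $1+d(b)+d(c)$, so we may assume $h(b)+h(c)\le1$. In particular $h(b),h(c)\le2/3$.

The edge $ce$ and the vertices $a,b$ form a triangle of cost $\mu(1,h(a),h(b))$. If $h(a)\le h(b)$, this is at most $1+\frac{11}8\cdot\frac23<2$. Otherwise it equals $2-d(a)+\frac38h(b)$. So we may assume $d(a)\le\frac38h(b)$, and by symmetry $d(e)\le\frac38h(c)$.

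If $ae$ is an edge, list $baec$ at cost $1+d(a)+d(e)<2$. Otherwise let $x$ be the middle vertex of that thread, and use the separator $\{b,c,x\}$. Listing $bax+c$ costs $1+d(a)+h(c)<1+h(b)+h(c)\le2$. The other side is symmetric.

\paragraph{Case 6: the unsubdivided edges form a triangle $a_1a_2a_3$.} The fourth branch vertex $z$ is joined to each $a_i$ through one vertex $x_i$. Put $\delta_i=d(a_i)$, ordered so that $\delta_1\le\delta_2\le\delta_3$, and put $\xi=d(x_1)$. For $\{i,j,k\}=\{1,2,3\}$, the set $S_i=\{x_i,a_j,a_k\}$ separates $a_i$ from $z$.

If $\delta_2+\delta_3\ge1$, then~\eqref{local} gives both tables on $S_1$. So we may assume $\delta_2+\delta_3<1$, and hence $\delta_2<1/2$. For every $i$, listing $x_ia_ia_ja_k$ now gives the side of $a_i$ at cost $1+\delta_i+\delta_j<2$. It therefore suffices to compute the side of $z$ for one $i$.

For each value of $a_1$, the vertices $a_2,a_3,z$ form a triangle. This evaluates $Z_H$ at cost $1-\delta_1+\mu(\delta_1,\delta_1,h(z))$. That cost is less than 2 if $h(z)\le\delta_1$, and equals $2+\frac38\delta_1-d(z)$ otherwise. So we may assume $d(z)\le\frac38\delta_1$.

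Listing $x_2zx_1a_1a_3$ gives the table on $S_2$ at cost $1+d(z)+\xi+\delta_1$. So we may assume
\begin{equation}\label{six}
\xi+\tfrac{11}8\delta_1\ge1 .
\end{equation}
Since $\xi<1$ and $\delta_1<1/2$, this gives $\delta_1>0$ and $\xi>5/16$. In particular $d(z)<\delta_3$.

If $\xi>\delta_2$, we obtain the table on $S_1$ in two steps. First list $x_1zx_2+a_3$ and sum out $z$ and $x_3$, at cost $2+d(z)-\delta_3<2$. Then list $a_3a_2x_2+x_1$ and sum out $x_2$, at cost $2+\delta_2-\xi<2$.

If $\xi\le\delta_2$, then~\eqref{six} gives $\delta_2\ge8/19$. By~\eqref{local}, the table on $S_1$ costs at most
\[
1-\xi+\mu(1-\delta_2,\xi,1-\delta_2)=3-2\delta_2-\tfrac58\xi\le3-\tfrac{16}{19}-\tfrac{25}{128}<2 .
\]

\paragraph{Case 7: the prism.} Let the triangles be $a_1a_2a_3$ and $x_1x_2x_3$, joined by the edges $a_ix_i$. Put $\delta_i=d(a_i)$ and $\xi_i=d(x_i)$. Let $L_i$ be the table obtained by summing out $a_i$, and $L_i'$ the one obtained by summing out $x_i$.

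Let $\{i,j,k\}=\{1,2,3\}$. Given $L_i$ and $L'_k$, there are two ways to finish. We may list $a_ka_jx_jx_i$, at cost $1+\delta_j+\xi_j$. Or we may treat the pair $(a_k,x_i)$ and the vertices $a_j,x_j$ as a triangle, at cost $\mu(2-\delta_k-\xi_i,1-\delta_j,1-\xi_j)$.

Suppose that $\delta_j+\xi_j\ge1$ for every $j$. Each $L_i$ is a product with rows indexed by the edge $a_ja_k$, and costs $\mu(1,1-\delta_i,1-\xi_i)<2$. The same holds for $L_i'$. By averaging, $\delta_k+\xi_i\ge1$ for some $i\ne k$. The second way of finishing then costs less than 2.

Otherwise choose $j$ with $\delta_j+\xi_j<1$, so that the first way costs less than 2. Call $i$ \emph{left-hard} if $\delta_i\ge\frac12$ and $\xi_i\le\frac3{16}$, and \emph{right-hard} if $\xi_i\ge\frac12$ and $\delta_i\le\frac3{16}$. If $i$ is not left-hard, then $L_i$ costs less than 2. Indeed, either $\delta_i<\frac12$ and we list the star at $a_i$, or the product above costs less than $\mu(1,\frac12,\frac{13}{16})=2$. Likewise $L_i'$ costs less than 2 if $i$ is not right-hard.

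No index is hard on both sides. So one of the two orders of $i,k$ succeeds, unless both are left-hard or both are right-hard. By symmetry, let both be left-hard. List the star at $x_i$ and then reach $a_k$ from $x_k$, at cost $1+2\xi_i+\xi_k\le25/16$. If $\xi_j=0$, we reach $a_j$ at no extra cost and have listed all of $H$. Otherwise this listing gives one side of the separator $\{x_j,a_i,a_k\}$. The other side is $L_j$, which costs less than 2 by~\eqref{local}.

\paragraph{Case 8: $K_{3,3}$.} Let the sides be $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, where $\delta=d(b_1)$ is the least value of $d$. If $d(a_i)<1/2$ for all $i$, we list the three stars at the $a_i$. So we may assume $h(a_3)\le1/2$. We sum out each $b_j$ to obtain a table on $\{a_1,a_2,a_3\}$.

If $\delta\ge5/16$, then~\eqref{local} with $x=a_1$ costs at most
\[
h(a_1)+\mu\big(\tfrac{11}{16},d(a_1),\tfrac12\big)\le1+\tfrac{11}{16}+\tfrac12-\tfrac58\cdot\tfrac5{16}=\tfrac{255}{128}.
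\]
If $\delta<5/16$, we list the star at each $b_j$ with $d(b_j)<1/2$, including $b_1$. Listing $a_1b_1a_2$ finds the $O(m^{1+\delta})$ values of $(a_1,a_2)$ that can contribute. Using only these as rows, each remaining $b_j$ is summed out at cost $\mu(1+\delta,\frac12,\frac12)=2+\delta-\frac5{16}<2$.

\medskip
These cases exhaust Proposition~\ref{atoms}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

Write $\dot K_4$ for $K_4$ with one edge subdivided once.

\begin{Lemma}\label{cycleatoms}
For $k\le8$, every quotient of $C_k$ decomposes into atoms that are edges, cycles of length at most $k$, or, only when $k=8$, one of $K_{2,3}$, $K_{2,4}$ and $K_4$. For $k=9$ the only further atoms are $C_9$, $\dot K_4$, $\theta(2,2,3)$ and $\theta(2,2,2,3)$.
\end{Lemma}
\begin{proof}
Suppose that a closed walk covers $H_1\cup H_2$, where $H_1\cap H_2$ is a vertex or an edge. Replace each excursion out of $H_1$ by the shared edge, or by nothing if it returns to its starting point. The new walk covers $H_1$ and is no longer than the old one. So each atom $A$ is covered by a closed walk of length at most $k$.

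The edges used an even number of times by this walk form a subgraph $T$ with the same odd-degree vertices as $A$, and $k\ge|E(A)|+|E(T)|$. This excludes (b), (c) and (e), which have nine edges and a vertex of odd degree. For theta graphs with three threads and for the graphs in (d) we have $|E(T)|\ge2$, so $|E(A)|\le k-2$. The graphs that remain are those listed.
\end{proof}

\begin{Lemma}\label{hard}
The graphs $\dot K_4$, $\theta(2,2,3)$ and $\theta(2,2,2,3)$ have cost $13/7$. If $\omega\le9/4$, they have cost $9/5$.
\end{Lemma}
\begin{proof}
In $\dot K_4$, let $axb$ be the subdivided edge and $c,e$ the other vertices. If $d(x)\ge4/5$, fix $x$, at cost $\frac15+\frac32$. Otherwise sum out $x$ by listing $axb$, at cost $9/5$. If $d(c),d(e)\ge3/5$, fix both, at cost $\frac45+1$. Otherwise~\eqref{hub} gives cost $1+\frac35(2-\beta)$. This is below $13/7$ for $\beta=5/8$, and below $9/5$ for $\beta=3/4$.

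An instance on $\theta(2,2,3)$ becomes one on $\theta(2,2,2,3)$ if we add a middle vertex with a single value. So consider the latter graph, with threads $aw_ib$ for $i=1,2,3$ and $axyb$. By symmetry, let $h(y)\le h(x)$.

The exponent $13/7$ for this graph appears in~\cite{BG}; here is a direct argument. By fixing, we may assume $d(a),d(b)<1/7$. Use the separator $\{w_1,w_2,w_3,y\}$. The star at $b$ costs at most $10/7$. If $d(x)\le3/7$, list the star at $a$ and reach $y$ from $x$, at cost $13/7$. Otherwise $h(y)<4/7$. We then tabulate $axy$ by fixing $y$, and list $a,w_1,w_2,w_3$ with all values of $y$, at cost $1+2d(a)+h(y)\le13/7$.

Now take $\beta=3/4$ and aim for $9/5$. By fixing, we may assume $d(a),d(b)<1/5$. Let $\eta=h(w_1)$ be the largest of the $h(w_i)$. Fixing all the $w_i$ costs $1+3\eta$, so we may assume $\eta>4/15$.

Call the long thread \emph{light} if $d(x)+d(y)\le4/5$. In that case we tabulate it on $\{a,b\}$ by listing. Otherwise it is \emph{heavy}, and
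\[
h(x)+h(y)<6/5,\qquad h(y)<3/5 .
\]
In that case we tabulate $axy$ on $\{a,y\}$ by fixing $y$.

If $\eta\ge2/5$, list $aw_1b$ at cost $2-\eta\le8/5$. For each listed triple, every other thread is evaluated by one look-up, or by running through the $O(m^{1/5})$ elements related to the value of $b$. The total cost is $9/5$.

If $\eta<2/5$, then for each value of $w_1$ the vertices $a$ and $b$ have $O(m^{1-\eta})$ values each. We evaluate the other threads on all these pairs by matrix products. The threads through $w_2$ and $w_3$ cost at most
\[
\eta+\mu(1-\eta,\eta,1-\eta)=2-\tfrac34\eta<\tfrac95 .
\]
A light thread is looked up, and a heavy thread costs
\[
\eta+\mu\big(1-\eta,h(y),1-\eta\big)=2-\eta+\tfrac14h(y).
\]
So we may assume that the thread is heavy and that $\eta<\frac15+\frac14h(y)$. Sum out $a$ and $b$ by listing their stars, at cost $8/5$. The triple $(w_1,w_2,w_3)$ and the vertices $x,y$ now form a triangle. Its cost is at most
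\[
\mu\big(\tfrac35+\tfrac34h(y),\,h(x),\,h(y)\big)=\tfrac35+h(x)+h(y)<\tfrac95 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Items 1 and 2 follow from Proposition~\ref{reduce}, Lemmas~\ref{base}--\ref{hard}, and the cost $27/16$ of $K_4$.

For item 3, no quotient of $F$ is $K_6$. It suffices to treat a connected graph $H\ne K_6$ of order at most 6. The claimed exponent is at least 2, and $K_{3,3}$ has cost less than 2 by the proof of Theorem~\ref{thm1}. By~\cite{Sumner}, every other such $H$ has a maximal matching with at most two edges. The unmatched vertices are independent, and we sum them out separately, in the spirit of~\cite{KLL}.

For an unmatched vertex $p$, listing its star costs at most $1+3d(p)$. Alternatively, a product whose rows and columns are indexed by the matching edges costs at most $2+(\omega-2)(1-d(p))$. The first bound increases with $d(p)$ and the second does not. They agree at $d(p)=(\omega-1)/(\omega+1)$, where both equal $(4\omega-2)/(\omega+1)$. The final sum over the matching costs at most 2.
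\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

In the next lemma, a dotted edge stands for a path whose inner vertices have been removed.

\begin{Lemma}\label{matching}
Let $\Gamma$ be a connected loopless multigraph with all degrees even. Suppose that it has $q$ edges, of which $v$ are dotted and the rest solid, and that $q+v\le14$. Then $\Gamma$ has a matching of solid edges whose contraction has treewidth at most 2.
\end{Lemma}
\begin{proof}
We use induction on the number $t$ of vertices, the case $t=1$ being trivial. If a vertex $z$ has just one neighbour, delete it. If $z$ has just two neighbours $a,b$, then the multiplicities of $za$ and $zb$ have the same parity. Delete $z$, and add one dotted edge $ab$ if they are odd, or two if they are even. The hypotheses are preserved. A matching for the smaller multigraph also serves for $\Gamma$, because attaching a vertex to one vertex or to two adjacent vertices keeps the treewidth at most 2.

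So we may assume that each vertex has at least three distinct neighbours, and hence degree at least 4. Then $2t\le q\le14-v$ and $4\le t\le7$. Moreover,
\begin{equation}\label{four}
\text{any four vertices span a solid edge.}
\end{equation}
Indeed, if they span $f$ edges, all dotted, then $q\ge16-f$ and $v\ge f$.

For $t\le6$ it is enough to find $t-3$ disjoint solid edges. For $t=4$ this is~\eqref{four}.

Let $t=5$, so $v\le4$. If no two solid edges are disjoint, they lie in a star or in a triangle. A star contradicts~\eqref{four}. With a triangle, the two other vertices meet only dotted edges. The first meets at least four and the second at least two more, which is too many.

Let $t=6$, so $v\le2$. Suppose that the solid edges contain no perfect matching. By Tutte's theorem and parity, deleting some set $S$ from the solid graph leaves at least $|S|+2$ odd components. Thus $|S|\le2$, and $|S|=2$ contradicts~\eqref{four}. If $|S|=1$, two components are single vertices. Each has dotted edges to two distinct vertices, so $v\ge3$. If $S$ is empty, no component is a single vertex, as that needs $v\ge4$. So there are two components of order 3. Every vertex has a neighbour in the other component, and again $v\ge3$.

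Let $t=7$, so $\Gamma$ is 4-regular and all its edges are solid. We find two disjoint edges such that the other three vertices include at most one adjacent pair. Contracting these two edges and that pair leaves a graph with a vertex cover of size 2, which has treewidth at most 2.

If $\Gamma$ is simple, its complement is $C_7$ or $C_3\cup C_4$. In the first case, number that cycle $0,\dots,6$ and take the edges $24$ and $35$. In the second, take the diagonals of the $C_4$.

Otherwise let $zz'$ be a double edge, and let $a,b$ be the other neighbours of $z$. Suppose first that $z'$ is adjacent to one of them, say $a$. If $b$ has a neighbour $u\notin\{z,z',a\}$, take $z'a$ and $bu$. If not, then $z,z',b$ have all their neighbours in the clique $\{z,z',a,b\}$. By connectivity $a$ has a neighbour $u$ outside it, and we take $z'b$ and $au$. In both cases the two edges cover all neighbours of $z$, which suffices.

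Suppose finally that $z$ and $z'$ have no common neighbour. Their other neighbours form a set $T$ of size 4, and the seventh vertex $w$ has all its neighbours in $T$. So $T$ spans $14-6-4=4$ edges. These do not form a star, whose centre would have degree at least 5. They do not lie in a triangle, since the fourth vertex of $T$ would have at most two neighbours. Hence two of them are disjoint, and these leave only $z,z',w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $E=B+J$ and $I=J^2$. The entry $E_{ef}$ indicates that the head of $e$ equals the tail of $f$. The entry $(E^2)_{ef}$ indicates that these two vertices are adjacent. Multiplying by $J$ on either side gives the same indicators for any end of $e$ and any end of $f$.

\smallskip\noindent\emph{For $k\le14$, there is a formula whose diagonal is $\kappa(C_k,G)$.} By~\eqref{mobius}, it suffices to express $\hom_{xy}(H,G)$ for a quotient $H$ with root $rs$. Apply Lemma~\ref{matching} to the multigraph traced by the closed walk, with all edges solid. We obtain a matching $M$ of $H$ such that $H/M$ has treewidth at most 2.

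We encode a homomorphism $\phi$ by one arc of $G$ for each node of $H/M$. For $uv\in M$ this arc is $(\phi_u,\phi_v)$. For an unmatched vertex $z$, its tail is $\phi_z$, and we require its head to equal $\phi_u$ for one chosen neighbour $u$ of $z$. We add a root node, whose arc is required to equal $(\phi_r,\phi_s)$. Each edge of $H$ outside $M$ requires an adjacency. The assignments of arcs that meet all requirements correspond bijectively to homomorphisms. Each requirement links two nodes, and its indicator matrix is a formula.

The graph of linked nodes is $H/M$ with the root attached to one node or to two adjacent nodes. It is connected and has treewidth at most 2. Give each node a diagonal weight matrix, initially $I$, and merge parallel links by entry-wise products. While two or more nodes remain, at least two have degree at most 2, so one of these is not the root. Let $D$ be its weight. If it has two links $P,Q$, suitably transposed, replace it by the link $PDQ$. If it has one link $P$, delete it and multiply its neighbour's weight by the entry-wise product of $PDU$ and $I$. Each step preserves the sum and passes to a minor. In the end the weight of the root is the desired formula. Evaluating it takes $O(1)$ operations on $2m\times2m$ matrices, and hence time $m^{\omega+o(1)}$.

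\smallskip\noindent\emph{For $k\ge15$, no formula has trace equal to the number of $k$-cycles for all $G$.} This also rules out a formula for the rooted counts.

Each of $E$, $J$ and $U$ is the indicator of a set of equalities between the ends of two arcs. Regard it as a link between two terminal nodes. Matrix products compose such networks in series, entry-wise products compose them in parallel, and transposes exchange the terminals. Taking the trace adds a parallel link $I$ and sums over all nodes. So the trace of a formula is a fixed linear combination of terms, each counting the assignments of arcs to the nodes of a series-parallel network $N$ that satisfy the equalities on its links.

Such a term equals $\hom(H,G)$, where $H$ is formed by taking one edge for each node and making the prescribed identifications. If a loop arises, the term is zero and we discard it. The nodes whose edges contain a given vertex of $H$ form a connected set in $N$. Take a tree decomposition of $N$ whose bags have at most three nodes and in which adjacent bags share at most two. Replace each node by the ends of its edge. This gives a tree decomposition of $H$ in which
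\begin{itemize}\itemsep0em
\item[--] each bag has at most six vertices;
\item[--] the intersection of adjacent bags is covered by at most two edges of $H$.
\end{itemize}
The second property holds because a connected set of nodes that meets two adjacent bags also meets their intersection.

Let $K$ be $K_{3,4}$, with or without one extra edge inside its larger side. Two edges of $K$ cover at most two vertices of the smaller side and at most three of the larger. So deleting any set covered by two edges leaves $K$ connected and non-empty. Suppose that $K$ had a decomposition as above. Direct each tree edge towards the side containing the vertices outside the corresponding intersection. A bag with no outgoing edge then contains all seven vertices, which is impossible. Hence $\hom(K,\cdot)$ occurs in the trace of no formula.

On the other hand, $K$ is a quotient of long cycles. Without the extra edge, double the four edges at one vertex of the smaller side. This gives an Eulerian multigraph with 16 edges. With the extra edge, only two vertices have odd degree, and doubling a path of length 2 between them gives an Eulerian multigraph with 15 edges. Crossing an edge back and forth adds 2 to the length of a closed walk. So for every $k\ge15$, one of the two graphs $K$ is a quotient of $C_k$.

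Sum~\eqref{mobius} over all arcs $xy$. All partitions $\pi$ with $C_k/\pi\cong K$ have seven parts, so their coefficients $c_\pi$ have the same sign and do not cancel, as observed in~\cite{CDM}. Thus $\hom(K,\cdot)$ has a non-zero coefficient in the number of $k$-cycles. By linear independence, that number is not the trace of a formula.
\end{proof}

\end{document}
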